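\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\textbf{Second-Order Inclusion Probabilities Can Force\\
Asymptotic Normality, Except for Half Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A design can share the first- and second-order inclusion probabilities of
simple random sampling and yet violate the central limit theorem. We ask
whether all inclusion probabilities have this defect. Say that they force
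normality if the sample total is asymptotically normal under every design
having them, for every sequence of populations satisfying H\'ajek's
condition. We consider equal-probability sampling of $n$ units out of $N$,
with $n/N$ bounded away from zero and one, and prove that such inclusion
probabilities exist if and only if $N\ne2n$ eventually. Thus they exist for
samples of size $n$ from $2n+1$ units, but not from $2n$ units. The existence
proof recursively constructs a design that is the only one with its
inclusion probabilities and that obeys the central limit theorem for all
these populations at once. Its design effects are bounded above and below,
and its joint inclusion probabilities are bounded away from zero. The
impossibility proof combines complementation with a packing bound for
halfspaces. For half samples, the limiting law of the absolute standardized
error can still be forced.
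\end{abstract}

\medskip\noindent
\textbf{MSC2020 subject classifications.} Primary 62D05, 60F05; secondary 52B12.

\medskip\noindent
\textbf{Keywords and phrases.} Cut polytope; finite-population asymptotics;
half sample; inclusion probability; sampling design; sparse recovery.

\section{Introduction}

Design-based confidence intervals rest on a variance formula and a normal
approximation. Consider a design that selects $n$ units from a population
with values $y_1,\ldots,y_N$, and let $\delta_i$ be the inclusion indicator
of unit $i$. Throughout,
\[
\pi_i=P(\delta_i=1)=\frac nN,\qquad \pi_{ij}=P(\delta_i=\delta_j=1),
\]
so the Horvitz--Thompson estimator is a multiple of the sample total
$T_y=\sum_i\delta_iy_i$. Its variance can be computed from the $\pi_{ij}$.
Our concern is whether its normality can ever be deduced from them.

Let $(N,n)$ run through a sequence with $N\to\infty$ and
\begin{equation}\label{eq:fraction}
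c\le n/N\le1-c
\end{equation}
for a fixed $c\in(0,1/2)$. Call a sequence of populations, with means
$\bar Y_N$, \emph{regular} if
\[
\frac{\max_i(y_i-\bar Y_N)^2}{\sum_i(y_i-\bar Y_N)^2}\longrightarrow0.
\]
Under \eqref{eq:fraction}, these are exactly the sequences for which simple
random sampling without replacement (SRSWOR) satisfies the central limit
theorem (CLT)
\begin{equation}\label{eq:clt}
\var(T_y)>0\ \text{ eventually},\qquad
\frac{T_y-ET_y}{\{\var(T_y)\}^{1/2}}\xrightarrow{d}N(0,1);
\end{equation}
see \citet{erdos1959} and \citet{hajek1960}. The CLTs for rejective sampling
\citep{hajek1964}, for designs close to it \citep{berger1998}, and for
determinantal designs \citep{loonis2019} all use more of the design than its
$\pi_{ij}$.

\citet{chen2026} gave a reason for this. Using projective planes, he
exhibited designs that have the $\pi_{ij}$ of SRSWOR and an exponential limit
on populations for which SRSWOR has a normal one. Similar failures are known
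for pairwise independent variables \citep{janson1988,avanzi2021}. These
examples, however, concern particular second moments. Every feasible array
$(\pi_{ij})$ has its own convex set of designs \citep{wynn1977}, and some of
these sets might contain no bad member. Say that a sequence of feasible
arrays \emph{forces normality} if \eqref{eq:clt} holds for every sequence of
designs having these inclusion probabilities and every regular sequence of
populations. Our question is the following:
{\bf Are there any first- and second-order inclusion probabilities that force
normality?}

{\bf There are, unless the sample is exactly half of the population.}

To our knowledge, neither part of this answer was known. The difficulty in
the positive part is that two requirements compete. Systematic sampling with
an integer interval is determined by its $\pi_{ij}$, but has too few samples
for a CLT. SRSWOR has the CLT, but shares its $\pi_{ij}$ with many other
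designs. We obtain both properties with about $N^{1.01}$ samples. We begin
with cyclic designs on small cells and merge groups of units repeatedly. At
each merger, the product of the existing designs is replaced by a short
random list of its samples. The list is long enough to preserve the
distribution of every total, and short enough to be recovered from second
moments, up to complementation. When $N\ne2n$, the complement of a sample has
the wrong size and the ambiguity disappears. When $N=2n$, we show that this
ambiguity defeats every array $(\pi_{ij})$.

Geometrically, our lists span simplex faces of the cut polytope
\citep{deza1997}. Random faces of this kind were obtained by
\citet{tropp2018} and \citet{luh2026} as faces of the set of correlation
matrices, which limits them to $O(\sqrt N)$ vertices. Our recovery step uses
the theory of random subdictionaries of \citet{tropp2008} and
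\citet{candes2009}. The recovery of a sparse matrix from tensor-product
measurements was studied, in a different model, by \citet{dasarathy2013}.

Section~\ref{sec:rigid} introduces rigid lists and the cyclic cells, and
Section~\ref{sec:tools} supplies two tools. Section~\ref{sec:construction}
constructs the design and proves the positive result.
Section~\ref{sec:half} treats half samples, and Section~\ref{sec:discussion}
discusses the scope of the results.

\section{Connecting inclusion probabilities and rigid lists}
\label{sec:rigid}

Represent a sample by its sign vector $x=2\delta-\one$. Knowing the $\pi_i$
and $\pi_{ij}$ is the same as knowing $Ex$ and $Exx^\top$. They give the mean
and variance of the sample size, so a design sharing them with a design of
fixed size $n$ also has fixed size $n$.

A \emph{list} is a set $\cL$ of sign vectors containing no pair $s,-s$. It is
\emph{rigid} if the following holds: whenever a law on $\pm\cL$ and an
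arbitrary law on sign vectors have the same $Exx^\top$, they give the same
mass to $\{s,-s\}$ for every $s\in\cL$. In particular, the second law is then
also carried by $\pm\cL$.

We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the operator
norm. The constant $C$ may change from line to line and depends only on $c$.

\subsection{A cyclic cell}

\begin{lemma}\label{lem:cell}
Let $r\ge7$ be not divisible by $3$. For $j\in\mathbb Z_r$, let $s_j$ be the
sign vector of $\{j,j+1,j+2\}\subset\mathbb Z_r$. These $r$ vectors are
linearly independent and form a rigid list.
\end{lemma}

\begin{proof}
They form a circulant matrix with eigenvalues $6-r$ and
$2(1+\omega+\omega^2)$, where $\omega^r=1$ and $\omega\ne1$. None is zero.

Define the jumps $J_i=(x_i-x_{i-1})/2$, and the matrix $D$ by
$De_j=e_j-e_{j+3}$. A law with mass $w_j$ on $\{s_j,-s_j\}$ has
$EJJ^\top=D\diag(w)D^\top$. In particular, $EJ_iJ_{i+\ell}=0$ for
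$1\le\ell\le r/2$, $\ell\ne3$. Consider any law with the same second moments.

Suppose that $P(J_iJ_{i+\ell}\ne0)>0$ for some $i$ and some
$1\le\ell\le r/2$ not divisible by $3$, and take $\ell$ minimal. On this
event there is almost surely no jump strictly between $i$ and $i+\ell$, by
minimality. The two jumps then have opposite signs, so $EJ_iJ_{i+\ell}<0$, a
contradiction. Hence every run of $x$ of length at most $r/2$ has length
divisible by $3$. Since $3\nmid r$, exactly one run is longer than $r/2$, a
constant vector counting as one run.

Change the sign of $x$, if necessary, to make the long run negative. Then $x$
represents a union of disjoint consecutive triples. Let $g\in\{0,1\}^r$ mark
their starting points, so that $J=Dg$. The kernel of $D$ is spanned by
$\one$, and therefore
\[
Egg^\top-\diag(w)=\alpha\one^\top+\one\alpha^\top
\]
for some vector $\alpha$. Disjointness gives $g_jg_{j+1}=g_jg_{j+2}=0$. Thus
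$\alpha_j+\alpha_{j+1}=\alpha_j+\alpha_{j+2}=0$ for all $j$, and $\alpha=0$.
It follows that $g$ has at most one nonzero entry and $P(g=e_j)=w_j$.
\end{proof}

\subsection{Cell coordinates}

Fix an integer $q\equiv1\pmod3$, sufficiently large in terms of $c$ alone.
For large $N$, divide the units into cells of sizes $q$ and $q+1$, the two
sizes alternating except in at most $q+2$ cells at the end.

In a cell of size $r$, use coordinates $z$ with respect to the basis
$s_j/\sqrt r$. Thus $x=Az$, where $A$ is block diagonal with two kinds of
invertible blocks. We identify $x$ with $z$, and call it \emph{admissible} if
$z$ has the form $\xi\sqrt r\,e_j$, $\xi=\pm1$, in every cell. The cell then
contributes $\{r-(r-6)\xi\}/2$ units to the sample, and
$\xi=\one^\top z/\sqrt r$ is linear in $z$.

The \emph{cell law} takes $j$ uniform and $\xi$ independent of $j$, with
\[
E\xi=\beta=\frac{1-2n/N}{1-6/r},\qquad |\beta|\le1-c.
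\]
It includes each unit with probability $n/N$. The covariance matrix of $z$ is
$I-\beta^2\one\one^\top/r$, with eigenvalues in $[c,1]$. On any union of
cells, $b$ denotes the mean of $z$ under the cell laws.

Let $u=u(z)$ be obtained from $z$ by subtracting the average coordinate
within each cell. This is an orthogonal projection, and $u(b)=0$. On a union
of cells with $m$ units, all admissible vectors satisfy $|z-b|\le2\sqrt m$
and have the same value of $|u|^2$, which is at least $m/2$.

\section{Approximation and recovery}
\label{sec:tools}

\subsection{Replacing a law by a short list}

For two laws with the same mean and characteristic functions $\hat\mu$ and
$\hat\nu$, we use the distance of \citet{gabetta1995},
\[
d(\mu,\nu)=\sup_{v\ne0}\frac{|\hat\mu(v)-\hat\nu(v)|}{|v|^2}.
\]
Letting $v\to0$, and telescoping a product, give respectively
\begin{equation}\label{eq:metric}
\|\cov_\mu-\cov_\nu\|\le2d(\mu,\nu),\qquad
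d\Bigl(\bigotimes_a\mu_a,\bigotimes_a\nu_a\Bigr)\le\max_ad(\mu_a,\nu_a).
\end{equation}
Errors made in disjoint groups of units therefore do not accumulate. Let
$B(m)$ be the smallest even integer that is at least $m^{1.01}$.

\begin{lemma}\label{lem:list}
Let $\nu$ be a law on $\mathbb R^m$ with mean $b$ and $|z-b|\le2\sqrt m$,
whose covariance matrix has all its nonzero eigenvalues in $[c/4,4]$. Draw
$B=B(m)$ points independently from $\nu$. With probability tending to one as
$m\to\infty$, uniformly in $\nu$, they can be given weights in $[1/(2B),2/B]$
so that the resulting law $\mu$ has mean exactly $b$ and
\begin{equation}\label{eq:approx}
|\hat\mu(v)-\hat\nu(v)|\le m^{-1/300}\min(1,|v|^2),\qquad |v|\le m.
\end{equation}
In particular, $d(\mu,\nu)\le m^{-1/300}$.
\end{lemma}

\begin{proof}
We may assume $b=0$. Let $P_B$ be the empirical law of the draws
$z_1,\ldots,z_B$, and put $S=P_Bzz^\top$ and $\eta=(m/B)^{1/2}\log^3m$. Define
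\[
g_r(t)=\frac{e^{\im rt}-1-\im rt}{r^2},\qquad g_0(t)=-\frac{t^2}2,\qquad
Z_r=\sup_{|v|\le1}|(P_B-\nu)g_r(v^\top z)|.
\]
Then $|g_r(t)|\le t^2/2$, $|g_r'(t)|\le|t|$ and $\|S\|\le4+2Z_0$.

We bound $Z_r$ by the chaining method of \citet{rudelson2008}. With
$\|v\|_*=\max_j|v^\top z_j|$,
\[
\sum_j|g_r(v^\top z_j)-g_r(v'^\top z_j)|^2\le2B\|S\|\,\|v-v'\|_*^2,
\qquad |v|,|v'|\le1.
\]
The metric entropy of the unit ball in $\|\cdot\|_*$ at radius $t$ is at most
$Cmt^{-2}\log B$ by the dual Sudakov inequality, and at most
$m\log(1+4\sqrt m/t)$ by comparing volumes. Use the first bound for
$t\ge m^{-1/2}$ and the second for smaller $t$. Symmetrization and Dudley's
entropy bound \citep[for these standard tools, see][]{ledoux1991} give
\[
EZ_r\le C(m/B)^{1/2}(\log m)^{3/2}(4+2EZ_0)^{1/2}.
\]
The case $r=0$ shows that the last factor is bounded. By Markov's inequality,
with probability tending to one, $Z_r\le\eta$ for $r=0$ and for all
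$r=2^{-j}\in[1/m,1]$. Consequently,
\begin{equation}\label{eq:small}
|(P_B-\nu)g_1(v^\top z)|\le C\eta|v|^2,\qquad |v|\le1.
\end{equation}
Indeed, for $|v|\ge1/m$ use $g_1(t)=r^2g_r(t/r)$ with $|v|\le r<2|v|$, and for
$|v|<1/m$ use $|g_1(t)-g_0(t)|\le|t|^3/6\le t^2/\sqrt m$. Hoeffding's
inequality on a $1/m$-net also gives, with probability tending to one,
\begin{equation}\label{eq:large}
|(P_B-\nu)e^{\im v^\top z}|\le\eta,\qquad |v|\le m.
\end{equation}

It remains to correct the mean. Split the draws into two halves, with means
$\bar z_1,\bar z_2$ and empirical covariance matrices $S_1,S_2$. Apply the
bound on $EZ_0$ to each half and note that $E|\bar z_k|^2\le8m/B$. With
probability tending to one, $S_1$ and $S_2$ then have inverses of norm at
most $8/c$ on the range of $\cov_\nu$, which contains all the draws. For $j$
in the second half, put
\[
h_j=-(z_j-\bar z_2)^\top S_2^{-1}\bar z_1,
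\]
and define $h_j$ symmetrically in the first half. The weights $(1+h_j)/B$ sum
to one and give mean zero. Conditionally on the half containing $j$, $h_j$ is
an average of $B/2$ independent centered variables, each with absolute value
and variance at most $Cm$. Bernstein's inequality gives $\max_j|h_j|\le\eta$
with probability tending to one.

The reweighting changes the left sides of \eqref{eq:small} and
\eqref{eq:large} by at most $C\eta|v|^2$ and $\eta$. Since the means now
agree, $\hat\mu(v)-\hat\nu(v)=(\mu-\nu)g_1(v^\top z)$. Finally,
$C\eta\le m^{-1/300}$ for large $m$.
\end{proof}

\subsection{Recovering a sparse probability vector}

Let $\Phi$ have $p$ unit columns $\phi_j$, with coherence
$\gamma=\max_{j\ne k}|\phi_j^\top\phi_k|$. Suppose that $G$ contains each
index independently with probability $\rho$, where $\rho\|\Phi\|^2\le1/4$. A
result of \citet{tropp2008}, in the form of
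\citet[Theorem~3.2]{candes2009}, states that for $\ell=2\log p$ and an
absolute constant $C$,
\begin{equation}\label{eq:tropp}
\bigl(E\|\Phi_G^\top\Phi_G-I\|^\ell\bigr)^{1/\ell}
\le C\bigl\{\gamma\log p+(\rho\|\Phi\|^2\log p)^{1/2}\bigr\}.
\end{equation}
The next lemma is the random-sign argument of these authors, adapted to
nonnegative vectors.

\begin{lemma}\label{lem:recovery}
There is an absolute constant $a_0>0$ with the following property. Suppose
that $\tau\le1/2$, $\gamma\log p\le a_0$ and $\tau\|\Phi\|^2\log p\le a_0$.
Let $\Gamma$ contain the indices independently, each with probability at most
$\tau$. With probability at least $1-4/p$, every probability vector $w$
supported on $\Gamma$ is the only solution $w'$ of $\Phi w'=\Phi w$ with
$\sum_j|w'_j|\le1$.
\end{lemma}

\begin{proof}
Take $G$ with $\rho=2\tau$ and independent fair signs $\epsilon_j$, coupled
with $\Gamma$ so that $\Gamma\subset\{j\in G:\epsilon_j=1\}$. For small
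$a_0$, \eqref{eq:tropp} gives $\|\Phi_G^\top\Phi_G-I\|\le1/2$ except with
probability $1/p$. For each $j$, the sum
$\sum_{k\in G,\,k\ne j}(\phi_k^\top\phi_j)^2$ has independent terms in
$[0,\gamma^2]$ and mean at most $2\tau\|\Phi\|^2$. By Chernoff's bound, all
these sums are at most $1/(100\log p)$ except with probability $1/p$.

Put $v=\Phi_G(\Phi_G^\top\Phi_G)^{-1}\epsilon_G$, so that
$\phi_j^\top v=\epsilon_j$ on $G$. Hoeffding's inequality, conditionally on
$G$, gives $|\phi_j^\top v|<1$ for all $j\notin G$ except with probability
$2/p$. Now $1=v^\top\Phi w=v^\top\Phi w'$ forces $w'$ to vanish outside $G$,
and $\Phi_G$ is injective.
\end{proof}

\section{Construction of the design and its limiting distributions}
\label{sec:construction}

\subsection{A hierarchy of groups}

Put $M_0=q$, $L_k=\lceil M_k^{0.01}\rceil$ and $M_{k+1}=L_kM_k$. The cells
are the groups of level $0$. As long as there are at least $L_k^3$ groups of
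level $k$, merge consecutive ones, $L_k$ or $L_k+1$ at a time, into groups of
level $k+1$. When there are fewer, join them all in a \emph{final merger}.
The level at which this happens tends to infinity with $N$.

Since $q$ is large, a group of level $k$ has between $M_k$ and $2M_k$ units,
and $L_{k-1}^3/(L_{k-1}+1)\ge L_k$. Hence every merger of level-$k$ groups,
including the final one, joins $L$ groups with $m$ units in all, where
\begin{equation}\label{eq:sizes}
M^{0.01}\le L\le M^{0.04},\qquad LM\le m\le2LM,\qquad B(m)\le M^{1.06},
\qquad M=M_k.
\end{equation}

Call a law on a group of level $k$ \emph{good} if it has mean $b$, is carried
by $\pm\cL$ for a rigid list $\cL$ of admissible vectors with
$M_k\le|\cL|\le M_k^2$, and satisfies the following conditions.
\begin{enumerate}
\item[(a)] For $s\in\cL$, the mass of $\{s,-s\}$ lies between $1/(2|\cL|)$
and $2/|\cL|$. If $k\ge1$, all of it is on $s$.
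\item[(b)] The unit vectors $\hat u(s)=u(s)/|u(s)|$, $s\in\cL$, have
coherence at most $(\log M_k)^{-2}$.
\item[(c)] The covariance matrix of $z$ has its eigenvalues in $[c/2,2]$.
\end{enumerate}
The cell laws are good, with coherence $1/(r-1)$.

\subsection{Merging preserves rigidity}

\begin{lemma}\label{lem:merge}
Let $\nu$ be a product of good laws on the $L$ groups of a merger. Let $\nu'$
be a law carried by the support of $\nu$ whose marginal on any seven groups
has density at most $\log M$ with respect to that of $\nu$. With probability
tending to one as $M\to\infty$, uniformly in the level and in these laws,
$B=B(m)$ independent draws from $\nu'$ are distinct up to sign and form a
rigid list.
\end{lemma}

\begin{proof}
Write $z_a$ for the restriction of $z$ to group $a$, and $\cL_a$ for the list
of that group. Two vectors \emph{agree} in group $a$ if their restrictions
are equal up to sign.

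\emph{Step 1: The draws rarely agree.}
Given $r$ of the draws, let $r_a$ be the number of their different
restrictions to group $a$, up to sign, and call $\sum_a(r-r_a)$ their
\emph{defect}. If it exceeds $r$, we can choose $r+1$ agreements between
pairs of these draws that form no cycle within any group. For $r\le6$, they
involve at most seven groups. By (a) and \eqref{eq:sizes}, the probability
that this occurs for some $r\le6$ draws is at most
\[
\sum_{r\le6}B^r(36L)^{r+1}(\log M)^r(2/M)^{r+1}\le CM^{-0.36}\log^6M.
\]
Assume from now on that it does not occur. There are three consequences.

First, two draws agree in at most two groups.

Second, call a pair of groups \emph{private} to a draw $s$ if no other draw
agrees with $s$ in both. All pairs but at most one are private to $s$.
Otherwise there would be two draws with defect at least three, or three draws
with defect at least four.

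Third, let $z_a\in\pm\cL_a$ for all $a$, and call a pair of groups
\emph{covered} if some draw agrees with $z$ in both. We claim that
\begin{equation}\label{eq:cover}
\text{if at most one pair is uncovered, then some draw agrees with $z$ in
every group.}
\end{equation}
Take four groups whose six pairs are covered, and suppose that no draw agrees
with $z$ in all four. Choose $r\le6$ draws covering these pairs, the $j$th
agreeing with $z$ in $n_j\in\{2,3\}$ of the four groups. Their defect is at
least $\sum_jn_j-4$, so $\sum_j(n_j-1)\le4$. But two triples, or one triple
and two pairs, or four pairs, cover at most five of the six pairs. Hence some
draw agrees with $z$ in all four groups. By the first consequence, two such
quadruples sharing three groups have the same draw. Thus any set of at least
four groups with all pairs covered has a single draw. If one pair is
uncovered, apply this to the two sets obtained by omitting one of its
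members. They share at least three groups, and \eqref{eq:cover} follows.

Now let $P$ be a law on the draws and their negatives, and let $P'$ have the
same second moments. Since each $\cL_a$ is rigid, $z_a\in\pm\cL_a$ almost
surely under $P'$.

\emph{Step 2: Groups of level zero.}
Here the vectors in each $\cL_a$ are orthogonal in the coordinates $z$. Let
$Q(s)$ be the set of pairs private to the draw $s$, and consider the
quadratic form
\[
H(z)=\sum_s\frac1{|Q(s)|}\sum_{\{a,a'\}\in Q(s)}
\frac{(z_a^\top s_a)(z_{a'}^\top s_{a'})}{|s_a|^2|s_{a'}|^2}.
\]
Each pair of groups contributes at most one nonzero term, and none if it is
uncovered. If two pairs are uncovered, then
$H(z)\le\{\binom L2-2\}/\{\binom L2-1\}<1$. Otherwise \eqref{eq:cover} gives
a draw $s$ and signs $\epsilon_a$ with $z_a=\epsilon_as_a$, and $H(z)$ is the
average of $\epsilon_a\epsilon_{a'}$ over $Q(s)$. The graph $Q(s)$ is
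connected. Thus $H(z)\le1$, with equality exactly when $z=\pm s$ for a draw
$s$. Since $E_{P'}H=E_PH=1$, the law $P'$ is carried by these vectors. Under
either law, the fraction corresponding to one pair in $Q(s)$ is the indicator
of $\{s,-s\}$. It is quadratic, so the masses are equal.

\emph{Step 3: Groups of higher level.}
For a pair $a\ne a'$, let $\Phi$ have the columns
$\hat u(t)\otimes\hat u(t')$, where $t\in\cL_a$ and $t'\in\cL_{a'}$. Then
$M^2\le p\le M^4$ and $\gamma\le(\log M)^{-2}$. By (a), (c) and $Eu=0$,
\[
\Bigl\|\sum_{t\in\cL_a}\hat u(t)\hat u(t)^\top\Bigr\|\le\frac{8|\cL_a|}M,
\qquad\text{and hence}\qquad \|\Phi\|^2\le\frac{64p}{M^2}.
\]
A draw $s$ selects the column $(s_a,s_{a'})$, and selects a given column with
probability at most $4p^{-1}\log M$. Replace $B$ by a Poisson number of draws
with mean $2B$, which exceeds $B$ with probability tending to one. Columns
are then selected independently, with probabilities at most
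$\tau=8Bp^{-1}\log M$. By \eqref{eq:sizes}, Lemma~\ref{lem:recovery} applies.
Its conclusion holds for all pairs of groups except with probability
$4L^2/M^2$, on an event that does not depend on $P$ or $P'$.

On this event, define
\begin{align*}
w(t,t')&=P\{(z_a,z_{a'})=\pm(t,t')\},\\
w'(t,t')&=P'\{(z_a,z_{a'})=\pm(t,t')\}-P'\{(z_a,z_{a'})=\pm(t,-t')\}.
\end{align*}
Because $u$ is linear and has constant length, equality of second moments
gives $\Phi w'=\Phi w$. Therefore $w'=w$. In particular, $w'$ sums to one,
and the subtracted probabilities vanish. Thus $(z_a,z_{a'})$, up to a common
sign, has the same law under $P$ and $P'$.

Under $P'$ every pair is now covered, so $z_a=\epsilon_as_a$ for a draw $s$.
For a pair private to $s$, we must have $(z_a,z_{a'})=\pm(s_a,s_{a'})$. Hence
$z=\pm s$. The mass of $\{s,-s\}$ under either law is $w(s_a,s_{a'})$ for any
such pair.
\end{proof}

\subsection{The recursion}

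Put $\varepsilon_k=M_k^{-1/300}$, and take $q$ so large that
$\sum_k\varepsilon_k\le c^2/30$. Suppose that good laws have been constructed
at level $k$. In each merger other than the final one, draw $B(m)$ points
from their product $\nu$.

For two draws, $u(s)^\top u(s')$ is a sum of $L$ independent centered terms
bounded by $2M$. By Hoeffding's inequality, with probability tending to one,
all these inner products are at most $CM(L\log M)^{1/2}$ in absolute value.
Since $|u|^2\ge LM/2$, this gives (b) at level $k+1$. For large $q$ we can
therefore fix draws satisfying (b), Lemma~\ref{lem:list}, and
Lemma~\ref{lem:merge} with $\nu'=\nu$. Give the merged group the law $\mu$ of
Lemma~\ref{lem:list}.

Let $\nu_k$ denote the product of all the laws of level $k$. By
\eqref{eq:metric},
\begin{equation}\label{eq:levels}
d(\nu_{k+1},\nu_k)\le\varepsilon_k,\qquad
\|\cov_{\nu_{k+1}}-\cov_{\nu_0}\|\le c^2/15.
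\end{equation}
This gives (c). The new laws are thus good, and the recursion continues.

We need one more property. Let $\xi_j$ be the signs of the cells in any
group. Then
\begin{equation}\label{eq:lattice}
\Bigl|E\exp\Bigl(\im\sum_jt_j\xi_j\Bigr)\Bigr|
\le\exp\Bigl\{-\frac c{10}\min(1,|t|^2)\Bigr\},\qquad\max_j|t_j|\le\frac\pi2.
\end{equation}
For one cell, the squared modulus is $1-(1-\beta^2)\sin^2t$, and the bound
holds with $c/5$ in place of $c/10$. Taking products preserves the constant.
Since $\sum_jt_j\xi_j=v^\top z$ with $|v|=|t|\le m$, inequality
\eqref{eq:approx} shows that passing to a list lowers the constant by at most
$3\varepsilon_k$. The total loss is less than $c/10$.

\subsection{Fixing the sample size}

From now on $q$ is fixed, constants may depend on it, and $N\to\infty$. Let
$\nu$ be the product of the $L$ good laws entering the final merger. We study
the variables $T=v^\top(z-b)$ with $|v|$ bounded.

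Under $\nu_k$, for fixed $k$, such a variable is a sum of independent terms
over groups of bounded size, so $E_{\nu_k}T^4\le C_k$. The function
$\psi(t)=\cos t-1+t^2/2$ satisfies $0\le\psi(t)\le t^4/24$, and
$\psi(t)\ge t^2/4$ for $|t|\ge3$. For $r>0$ and $N$ large in terms of $k$,
\eqref{eq:metric} and \eqref{eq:levels} therefore give
\[
E_\nu[T^2;\,|T|\ge3/r]\le4r^{-2}E_\nu\psi(rT)
\le C\sum_{j\ge k}\varepsilon_j+C_kr^2.
\]
Thus $T^2$ is uniformly integrable under $\nu$, over all $N$ and bounded $v$.
Applying Lindeberg's theorem under $\nu_k$ and then letting $k\to\infty$, we
also obtain
\begin{equation}\label{eq:productclt}
E_\nu e^{\im T}-\exp\{-\var_\nu(T)/2\}\longrightarrow0
\qquad\text{if }\max_i|v_i|\to0.
\end{equation}

The sample size $K$ satisfies $K-n=\kappa^\top(z-b)$ with
$\kappa=A^\top\one/2$, and $\sigma^2=\var_\nu(K)\asymp N$. Let $\nu^*$ be
$\nu$ conditioned on $K=n$. We handle this conditioning by Fourier inversion,
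as in \citet{erdos1959}.

\begin{lemma}\label{lem:condition}
For large $N$, the law $\nu^*$ is well defined, and its marginal on any set
of at most $2L/3$ groups has density at most $C$ with respect to that of
$\nu$. For bounded $v$, the variables $T^2$ are uniformly integrable under
$\nu^*$. If also $\cov_\nu(T,K)=0$, then
\[
E_{\nu^*}e^{\im T}-E_\nu e^{\im T}\to0,\qquad E_{\nu^*}T\to0,\qquad
\var_{\nu^*}(T)-\var_\nu(T)\to0.
\]
\end{lemma}

\begin{proof}
Let $K_a$ be the sample size in group $a$, and let $|\theta|\le\pi$. Up to a
constant, $\theta K_a=\sum_jt_j\xi_j$, where $t_j=-\theta(r-6)/2$ for a cell
of size $r$. Reducing the $t_j$ modulo $\pi$ leaves the modulus in
\eqref{eq:lattice} unchanged. The two values of $t_j$ differ by $\theta/2$,
so one of them is at distance at least $|\theta|/4$ from $\pi\mathbb Z$. Each
group has at least $M/(4q)$ cells of each size. Hence, for some $c_1>0$,
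\[
|E_\nu e^{\im\theta K_a}|\le\exp\{-c_1\min(1,M\theta^2)\}.
\]
For any random variables $U$ and $V$,
\[
1-|Ee^{\im(U+V)}|^2\ge\tfrac12(1-|Ee^{\im U}|^2)-\var(V).
\]
This follows by symmetrization from
$1-\cos s\le2\{1-\cos(s+t)\}+2(1-\cos t)$. Apply it in each group and
multiply. For some $c_2>0$,
\begin{equation}\label{eq:dominate}
|E_\nu e^{\im T+\im\theta K}|\le C\exp\{-c_2L\min(1,M\theta^2)\}.
\end{equation}

Suppose that $\cov_\nu(T,K)=0$, and put $W=(K-n)/\sigma$. At most $C\sqrt L$
groups have $|v_a|^2>L^{-1/2}$, and their contribution to $W$ has variance
$O(L^{-1/2})$. The contributions of the remaining groups to $T$ and $W$ are
independent of those groups and have covariance $o(1)$. By uniform
integrability, they satisfy the bivariate Lindeberg condition. Therefore, for
each fixed $t$,
\[
E_\nu e^{\im T+\im tW}-e^{-t^2/2}E_\nu e^{\im T}\longrightarrow0.
\]
Since $LM\asymp\sigma^2$ and $\sigma e^{-c_2L}\to0$, the bound
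\eqref{eq:dominate} allows us to integrate:
\[
\sigma E_\nu[e^{\im T};\,K=n]
=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}E_\nu e^{\im T+\im tW}\,dt
=\frac{E_\nu e^{\im T}}{\sqrt{2\pi}}+o(1).
\]
The case $T=0$ gives $\nu(K=n)\asymp1/\sigma$, and division gives the first
limit.

The argument for \eqref{eq:dominate}, followed by inversion, also shows that
the sample size in any $L/3$ or more groups takes each value with probability
at most $C/\sigma$. This proves the density bound. Splitting $T$ into two
sums, each over at most $2L/3$ groups, transfers uniform integrability to
$\nu^*$. The first limit holds for every multiple of $T$, so uniform
integrability gives the other two.
\end{proof}

Conditioning has moved the mean to some $b^*$, and we must move it back.
Under $\nu^*$, the vector $z-b$ lies in $\kappa^\perp$. Given a unit vector
$v\in\kappa^\perp$, subtract a multiple of $\kappa$ to make $T$ uncorrelated
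with $K$ under $\nu$. This does not change $T$ under $\nu^*$. The new vector
is bounded, and its variance under $\nu$ lies in $[c/2,2]$.
Lemma~\ref{lem:condition} holds for every sequence of such vectors, hence
uniformly. Thus $|b^*-b|\to0$, and the eigenvalues of $\cov_{\nu^*}$ on
$\kappa^\perp$ lie in $[c/2-o(1),2+o(1)]$. Uniform integrability then gives
$E_{\nu^*}|v^\top(z-b^*)|\ge c_3>0$ for all unit $v\in\kappa^\perp$.

Consider the compact convex set
\[
\{E_{\nu^*}[h(z)(z-b)]:\ |h|\le1,\ E_{\nu^*}h=0\}\subset\kappa^\perp.
\]
Take for $h$ one half of the centered version of $\sgn v^\top(z-b^*)$. This
shows that the support function of the set is at least $c_3/2$ in every unit
direction of $\kappa^\perp$, so the set contains the ball of that radius.
Hence there is a function $h$ with $\max|h|\to0$ such that
\[
\nu'=(1+h)\nu^*
\]
is a law with mean exactly $b$. For large $N$, it satisfies the hypotheses of
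Lemmas~\ref{lem:list} and \ref{lem:merge}.

\subsection{Forced normality}

The final merger now produces the design.

\begin{theorem}\label{thm:exist}
Assume \eqref{eq:fraction}. For all large $N$, there is a design of fixed
size $n$, with $\pi_i=n/N$ and at most $N^{1.01}+2$ possible samples, such
that the following properties hold.
\begin{enumerate}
\item The CLT \eqref{eq:clt} holds for every regular sequence of populations.
\item For every population, $\var(T_y)$ lies between $C^{-1}$ and $C$ times
its value under SRSWOR. Moreover, $\pi_{ij}\ge c^2/4$ for all $i\ne j$.
\item Any design with the same $\pi_i$ and $\pi_{ij}$ gives the same total
probability to each sample and its complement. If $N\ne2n$, it is the same
design.
\end{enumerate}
In particular, if $N\ne2n$ eventually, these inclusion probabilities force
normality.
\end{theorem}

\begin{proof}
Fix $B(N)$ draws from $\nu'$ satisfying the conclusions of
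Lemmas~\ref{lem:list} and \ref{lem:merge}, and let $\mu$ be the weighted law.
Every draw has $K=n$. Since $\mu$ has mean $b$, we have $\pi_i=n/N$.

Normalize a nonconstant population so that $\bar Y_N=0$ and $|y|=1$. On
$\{K=n\}$, for any $\lambda$,
\[
T_y=v^\top(z-b)=T,\qquad v=A^\top(y+\lambda\one)/2.
\]
Choose $\lambda$ so that $\cov_\nu(T,K)=0$. Then $|\lambda|\le C/\sqrt N$ and
$|v|\asymp1$, so $\var_\nu(T)\asymp1$. Passing from $\nu$ to $\nu^*$, then to
$\nu'$, and then to $\mu$ changes the variance of $T$, and its characteristic
function at each fixed point, by $o(1)$ uniformly in $y$. This proves the
variance bounds. For regular populations, $\max_i|v_i|\to0$, and
\eqref{eq:productclt} proves the first property.

Under $\nu_0$, two units in different cells are both selected with
probability at least $c^2$. For two units in one cell, the probability is at
least $P(\xi=-1)(1-6/r)\ge c^2/2$. The rows of $A$ have unit length, so by
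\eqref{eq:levels} these probabilities change by at most $c^2/60$ under $\nu$.
Also $|\cov_\nu(x_i,K)|/\sigma\le C/\sqrt L\to0$. By
Lemma~\ref{lem:condition} and polarization, the remaining steps change
$\cov(x_i,x_j)$ by $o(1)$. Hence $\pi_{ij}\ge c^2/4$.

The first assertion of the third property is the rigidity of the list. A
competing design has fixed size $n$, whereas the complement of a listed
sample has size $N-n$. If $N\ne2n$, complements therefore receive no mass.
\end{proof}

\section{The exceptional case of half samples}
\label{sec:half}

When $N=2n$, mass can be moved between a sample and its complement without
changing $Exx^\top$. Only the $N$ linear equations $Ex=0$ restrict such
moves. We show that they are too few to protect the CLT, whatever the
$\pi_{ij}$ may be.

We use the packing bound of \citet{haussler1995}. In a class of sets of
Vapnik--Chervonenkis dimension at most $D$, a family whose pairwise symmetric
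differences have probability at least $\varepsilon$ has at most
$e(D+1)(2e/\varepsilon)^D$ members. For the halfspaces $\{x:v^\top x>0\}$ of
$\mathbb R^N$, one may take $D=N$.

\begin{theorem}\label{thm:half}
If $N=2n$ infinitely often, no sequence of inclusion probabilities with
$\pi_i=n/N$ forces normality. Consequently, under \eqref{eq:fraction},
inclusion probabilities that force normality exist if and only if $N\ne2n$
eventually.
\end{theorem}

\begin{proof}
Suppose that some sequence forces normality, and restrict attention to the
terms with $N=2n$. Choose a design $P$ with the given inclusion
probabilities. Averaging it with its image under $x\mapsto-x$, we may assume
that it is symmetric. Let $\lambda_1\ge\cdots\ge\lambda_{N-1}$ be the
eigenvalues of $\Sigma=Exx^\top$ on $\one^\perp$.

If $\lambda_n=0$, the kernel of $\Sigma$ in $\one^\perp$ has dimension at
least $n$. With probability tending to one, a standard Gaussian vector in
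this kernel has length at least $\sqrt N/2$ and coordinates bounded by
$\log N$. This would give regular populations with variance zero. Hence
$\lambda_n>0$ eventually.

\emph{Step 1: Many populations with jointly normal totals.}
Let $Y$ be a centered Gaussian vector in $\one^\perp$ whose coordinates in the
eigenbasis of $\Sigma$ are independent, with variances
$\lambda_n/\max(\lambda_n,\lambda_j)$. Write $y^*=(\Sigma/\lambda_n)^{1/2}y$.
The covariance matrices of $Y$ and $Y^*$ both have norm one and at least $n$
eigenvalues equal to one. With probability tending to one,
\begin{equation}\label{eq:typical}
|Y|\le2\sqrt N,\qquad |Y^*|\le2\sqrt N,\qquad \max_i|Y_i|\le\log N.
\end{equation}
Fix a small $\eta>0$ and a line through the origin. Each of $Y$ and $Y^*$ has
a standard Gaussian projection on some $(n-1)$-dimensional subspace
orthogonal to the line. Each therefore lies within $\eta\sqrt N$ of the line
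with probability at most $(C_1\eta)^{n-1}$, where $C_1$ is absolute.

Choose vectors $y$ satisfying \eqref{eq:typical} one at a time. Require $y$
to be farther than $\eta\sqrt N$ from the origin and from the lines through
the earlier vectors, and require the same of the starred vectors. The union
bound lets us continue until we have a set $\cY$ with
\begin{equation}\label{eq:many}
|\cY|\ge\tfrac18(C_1\eta)^{-(n-1)}.
\end{equation}
For distinct $y,y'\in\cY$, the angle between them has sine at least $\eta/2$,
and so does the angle between their starred versions. A combination
$\alpha y+\alpha'y'$ with $\max(|\alpha|,|\alpha'|)=1$ thus has length at
least $\eta^2\sqrt N/2$ and coordinates bounded by $2\log N$. Every sequence
of nonzero combinations of two members of $\cY$ is consequently regular.

The standardized total is $W_y=y^\top x/(y^\top\Sigma y)^{1/2}$. The
correlation $\rho$ of $W_y$ and $W_{y'}$ is the cosine of the angle between
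the starred vectors, so $1-\rho^2\ge\eta^2/4$. By \eqref{eq:clt} and the
Cram\'er--Wold device, every subsequential limit of $(W_y,W_{y'})$ is
bivariate normal with standard margins and such a correlation.

Let $\varphi(t)=\sgn\sin(\omega t)$. In each of these limits, the conditional
standard deviation of one coordinate given the other is at least $\eta/2$. We
can therefore fix $\omega$, depending only on $\eta$, so large that the two
values of $\varphi$ differ with probability at least $0.45$ in every limit.
For large $N$ and all distinct $y,y'\in\cY$, it follows that
\begin{equation}\label{eq:separated}
P\{\varphi(W_y)\ne\varphi(W_{y'})\}\ge0.4.
\end{equation}

\emph{Step 2: Each $\varphi(W_y)$ is nearly linear.}
By linear programming duality,
\[
\min_vE|\varphi(W_y)-v^\top x|
=\max\{E[h(x)\varphi(W_y)]:\ |h|\le1,\ E[h(x)x]=0\}.
\]
Since $P$ is symmetric and $\varphi$ is odd, a maximizer $h$ may be replaced
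by its odd part. Then $(1+h)P$ is a design with $Ex=0$ and $Exx^\top=\Sigma$,
so it has the given inclusion probabilities. By assumption, $W_y$ is
asymptotically standard normal under both $P$ and $(1+h)P$. The expectation
of $\varphi(W_y)$ tends to zero under both, and hence the maximum tends to
zero. This holds for every sequence $y\in\cY$, and therefore uniformly over
$\cY$.

\emph{Step 3: Counting.}
Let $v_y$ attain the minimum. Since $P\{\varphi(W_y)=0\}\to0$, the events
$\{\varphi(W_y)=1\}$ and $\{v_y^\top x>0\}$ differ with probability $o(1)$,
uniformly over $\cY$. By \eqref{eq:separated}, the pairwise symmetric
differences of these halfspaces eventually have probability at least $1/3$.
Haussler's bound gives
\[
|\cY|\le e(N+1)(6e)^N.
\]
This contradicts \eqref{eq:many} if $\eta$ is chosen with
$C_1\eta<(6e)^{-2}$. The last assertion of the theorem now follows from
Theorem~\ref{thm:exist}.
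\end{proof}

\section{Discussion}
\label{sec:discussion}

The example of \citet{chen2026} shows that matching the $\pi_{ij}$ of SRSWOR
does not guarantee a CLT. Theorem~\ref{thm:half} shows that for half samples
no other choice of $\pi_{ij}$ does so either. This case includes randomized
experiments with two arms of equal size and equal assignment probabilities.
At all other sample sizes satisfying \eqref{eq:fraction}, the corresponding
statement is false. There are conditions on the $\pi_{ij}$ alone that yield
the CLT for every population covered by H\'ajek's theorem.

The obstruction for half samples concerns only the sign of the error. When
$N=2n$, complementation changes $T_y-ET_y$ into its negative. By
Theorem~\ref{thm:exist}, the absolute standardized error then converges to
$|N(0,1)|$ under every design with our inclusion probabilities, for all
regular populations. Symmetric two-sided intervals based on the true variance
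can thus be given their nominal limiting coverage through the $\pi_{ij}$
alone, whereas one-sided intervals at all levels cannot.

Theorem~\ref{thm:exist} is an existence result. Its constants are very large,
and the design is not proposed for practical use. The construction also needs
cells of bounded size, so it does not cover sampling fractions tending to
zero or one. Unequal first-order inclusion probabilities are not treated
either. The proof of Theorem~\ref{thm:half} uses $\pi_i=1/2$ for every unit,
and it would be interesting to know how far the $\pi_i$ of a half sample must
depart from this value before normality can be forced.

\end{document}
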